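# Hidden Modes in Nonlinear Formation Control: Steering a Rigid Formation from One Agent without Genericity

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a distance-based formation is actuated at one agent, its linearization has hidden modes: the rotations about that agent and, at special configurations, some deformations. This paper studies what becomes of these modes in the nonlinear dynamics of single-integrator agents in dimension $d\ge2$. Our main result is that the strong accessibility rank condition holds from any one agent, on every connected graph and at every collision-free configuration. It covers all smooth distance-based laws whose edge gains have nonconstant Taylor series at the current distances. We deduce that, under a gradient law with positive edge stiffnesses, one agent can bring any collision-free infinitesimally rigid formation asymptotically to any position and orientation, with arbitrarily small inputs and shape errors. For analytic laws, rigidity suffices. For infinitesimally rigid targets we also give a frequency-domain test, conclusive outside a borderline case, for whether such small maneuvers can end exactly at the target shape in finite time. Both outcomes occur. Under the standard law, a regular wheel that has been disturbed at its hub cannot be restored in finite time by any further input there.

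**Keywords:** Multi-agent systems, Formation control, Nonlinear controllability, Rigidity theory.

## 1. Introduction

Teams of robots and vehicles often have to hold a geometric pattern using relative measurements alone. In distance-based formation control, the pattern is specified by the edge lengths of a sensing graph, and each agent descends a potential that penalizes its length errors. For infinitesimally rigid targets, this law stabilizes the shape locally (Krick et al., 2009). The position and orientation of the formation remain free.

Suppose that an operator, or a disturbance, acts on one agent. Which motions can it produce? Can it turn the whole formation? Can it undo the deformation that it causes? Goldgraber Casspi and Zelazo (2025) studied the linearized version of this problem. They showed that the rotations about the actuated agent are always uncontrollable. They also showed that, when this agent has $d$ linearly independent incident edges and no others, all hidden modes lie in a local rotational subspace $\mathcal T_i$. They left open both the nonlinear dynamics and the case of higher degree. Their subsequent study of transmission zeros (Goldgraber Casspi and Zelazo, 2026) is also linear.

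Symmetry is a known obstruction to the controllability of linear and nonlinear networks (Rahmani et al., 2009; Aguilar and Gharesifard, 2014). Positive nonlinear results have relied on additional structure. Chen et al. (2017) control the position and orientation of a rigid formation through a clique of cooperating agents, and Sun et al. (2016) stabilize its orientation with two agents in the plane and three in space. Cuneo and Eckmann (2013) prove a bracket condition for networks of one-dimensional oscillators with polynomial springs, provided that neighbors can be told apart by their potentials or their connections. Mertz et al. (2026) obtain global controllability from one particle that acts on every other particle through a singular kernel. None of these results covers one agent in a sparse formation with identical smooth links, such as a patch of the triangular lattice.

This paper treats the nonlinear dynamics with no genericity assumption on the graph, the target or the gains. We consider single integrators in dimension $d\ge2$, and our contributions are threefold.

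First, no hidden mode survives as a loss of dimension. On a connected graph, the strong accessibility rank condition holds from any agent at every collision-free configuration where each edge gain has a nonconstant Taylor series (Theorem 9).

Second, the hidden rotations can be fully controlled. Under a gradient law with positive edge stiffnesses, any agent can bring a collision-free infinitesimally rigid formation asymptotically to any pose, using arbitrarily small inputs and shape errors. For analytic laws, rigidity is enough (Theorem 12).

Third, a hidden deformation may be drivable in one direction only. For infinitesimally rigid targets, we attach a $d\times d$ rational matrix to each hidden deformation. Outside a borderline case, the signs of these matrices decide whether small maneuvers can restore the shape in finite time (Theorem 14). The subspace $\mathcal T_i$ yields a simple sufficient condition (Corollary 15). In contrast, the hub of a regular wheel has a hidden mode outside $\mathcal T_i$ that prevents finite-time recovery for inputs of any size (Proposition 16).

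Section 2 collects background, and Section 3 states the model. Section 4 proves the rank condition. Section 5 derives its dynamic consequences and closes with a case study.

**Notations.** The block of $v\in\mathbb R^{dn}$ at agent $j$ is $v_j\in\mathbb R^d$, and $\mathcal N_j$ is the set of neighbors of $j$. We write $\iota=\sqrt{-1}$ and denote the conjugate transpose by ${}^{\mathsf H}$. The Lie bracket is $[X,Y]=DY\,X-DX\,Y$, and $\partial^\alpha$ is the partial derivative with multi-index $\alpha$. Smooth means $C^\infty$. A function is *flat* at a point if its Taylor series there is zero. Inputs are piecewise continuous.

## 2. Preliminaries

This section recalls the notions of rigidity and the three control-theoretic results that we use.

### 2.1 Rigid Frameworks

Throughout, $\mathcal G=(\mathcal V,\mathcal E)$ is a connected undirected graph on $n\ge2$ agents, and $d\ge2$. A configuration $p\in\mathbb R^{dn}$ is *collision-free* if $p_1,\dots,p_n$ are distinct. The group $SE(d)$ acts on all agents at once. The *poses* of a target $p^*$ form the closed submanifold
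$$\Sigma=\{gp^*:g\in SE(d)\}.$$

The framework $(\mathcal G,p^*)$ is *rigid* if every configuration sufficiently near $p^*$ with the same edge lengths lies in $\Sigma$. Its *rigidity matrix* $R$ is the Jacobian at $p^*$ of the map $p\mapsto(\tfrac12\|p_j-p_k\|^2)_{jk\in\mathcal E}$. It is *infinitesimally rigid* if $\ker R$ is the tangent space of $\Sigma$ at $p^*$. Infinitesimal rigidity implies rigidity (Asimow and Roth, 1978).

### 2.2 Controllability of Nonlinear Systems

Consider $\dot p=f(p)+Bw$, with $f$ smooth and $B$ constant. Let $\mathcal L_0$ be the smallest Lie algebra of vector fields that contains the columns of $B$ and is closed under $[f,\cdot]$. The *strong accessibility rank condition* holds at $p$ if the values of $\mathcal L_0$ at $p$ span the state space.

**Lemma 1 (Accessibility; Krener, 1974).** *Suppose that the rank condition holds on an open set $O$. Let $p\in O$ and $\varepsilon>0$, and consider trajectories in $O$ with $\|w\|\le\varepsilon$. Then the set of points reachable from $p$ has nonempty interior, and so does the set of points from which $p$ is reachable.*

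**Lemma 2 (Second-Order Openness; Agrachev and Sachkov, 2004, Theorem 20.3).** *Let $\Phi$ be a smooth map between Euclidean spaces, defined near $0$, and let $\operatorname{Im}D\Phi(0)$ have codimension $r$. Suppose that for every nonzero $\xi\perp\operatorname{Im}D\Phi(0)$, the form $\langle\xi,D^2\Phi(0)(\cdot,\cdot)\rangle$ is negative definite on some $r$-dimensional subspace of $\ker D\Phi(0)$. Then $\Phi$ maps every neighborhood of $0$ onto a neighborhood of $\Phi(0)$.*

**Lemma 3 (Strict Kalman–Yakubovich–Popov Lemma; Rantzer, 1996).** *Let $A_1,B_1,H$ be real matrices, where $H$ is symmetric and $A_1$ has no eigenvalue on the imaginary axis. Suppose that $x^{\mathsf H}Hx>0$ whenever*
$$x=\big(\eta,(\iota\omega I-A_1)^{-1}B_1\eta\big),\qquad \eta\ne0,\quad\omega\in\mathbb R\cup\{\infty\}.$$
*Then there is a real symmetric $P$ such that $x^\top Hx+2y^\top P(A_1y+B_1u)$ is positive definite in $x=(u,y)$.*

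## 3. Problem Formulation

Each edge carries a smooth *gain* $\phi_{jk}=\phi_{kj}$, which is a function of the squared edge length. An input $w\in\mathbb R^d$ acts on one agent $i$:
$$\dot p=f(p)+Bw,\qquad f_j(p)=\sum_{k\in\mathcal N_j}F_{jk}(p_k-p_j),\qquad F_{jk}(z)=\phi_{jk}(\|z\|^2)\,z,\tag{1}$$
where $B=e_i\otimes I_d$. We have $f=-\nabla V$ for $V=\frac12\sum_{\mathcal E}U_{jk}(\|p_j-p_k\|^2)$ with $U_{jk}'=\phi_{jk}$. If $p(t)$ is a trajectory and $g\in SE(d)$, then $gp(t)$ is a trajectory whose input has the same norm.

**Definition 4 (Nondegenerate Configuration).** A configuration $p$ is *nondegenerate* if it is collision-free and, on every edge, some derivative of $\phi_{jk}$ of order at least one is nonzero at $\|p_j-p_k\|^2$.

This is an open condition. For nonconstant analytic gains on $(0,\infty)$, it only requires that $p$ be collision-free.

Given a collision-free target $p^*$, put $\sigma_{jk}^*=\|p_j^*-p_k^*\|^2$. We call (1) a *formation law* for $p^*$ if
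$$\phi_{jk}(\sigma^*_{jk})=0,\qquad \kappa_{jk}:=2\phi_{jk}'(\sigma_{jk}^*)>0\qquad\text{on every edge}.$$
The $\kappa_{jk}$ are the edge stiffnesses, and $p^*$ is then nondegenerate. The *standard law*, used by Goldgraber Casspi and Zelazo (2025), is $\phi_{jk}(\sigma)=\frac12(\sigma-\sigma_{jk}^*)$.

With $x=p-p^*$, a formation law linearizes to
$$\dot x=Ax+Bw,\qquad A=-R^\top\operatorname{diag}(\kappa_{jk})R.\tag{2}$$
Since $A$ is symmetric, the orthogonal complement of the controllable subspace $\mathcal C$ is spanned by the eigenvectors with $v_i=0$. For an infinitesimally rigid target, those in $\ker A$ are the rotations about agent $i$. The others satisfy
$$Av=-\lambda v,\qquad\lambda>0,\qquad v_i=0,\qquad v\neq0,$$
and we call them *hidden deformations*. The local rotational subspace is
$$\mathcal T_i=\{v:v_i=0,\ \langle p_j^*-p_i^*,v_j\rangle=0\text{ for all }j\in\mathcal N_i\}.$$
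Our goal is to determine which of these linear restrictions remain in (1).

## 4. Nonlinear Accessibility of Hidden Modes

We show that control of one agent passes to each of its neighbors individually. The scheme of propagating control through a module of vector fields is that of Cuneo and Eckmann (2013). The new step is to separate the neighbors by their positions, whatever their gains. Nonpolynomial and polynomial gains require different arguments.

### 4.1 Nonpolynomial Gains

The first lemma rules out linear relations among nonpolynomial radial fields with distinct centers. In the spirit of Abel's method for functional equations, we eliminate all but one term by differentiation.

**Lemma 5 (Independence of Radial Fields).** *Let $u_0,q_1,\dots,q_m\in\mathbb R^d$ be distinct. Let $F_k(z)=\phi_k(\|z\|^2)z$, with $\phi_k$ smooth near $\sigma_k=\|u_0-q_k\|^2$, and let $\xi_k\in\mathbb R^d$. Suppose that all derivatives of positive order of*
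$$u\mapsto\sum_{k=1}^m\langle\xi_k,F_k(u-q_k)\rangle\tag{3}$$
*vanish at $u_0$. Then, for each $k$, either $\xi_k=0$ or the Taylor series of $\phi_k$ at $\sigma_k$ is a polynomial.*

*Proof.* It suffices to treat $k=1$, with $\xi_1\ne0$. Choose a two-dimensional plane through $u_0$ on which $u_0,q_1,\dots,q_m$ have distinct orthogonal projections and $\xi_1$ has nonzero projection. Identify the plane with $\mathbb C$, and let $a_k$ be the projection of $q_k$. On this plane, the $k$-th term of (3) is
$$g_k(z)=\Big(\beta_k(z-a_k)+\gamma_k+\overline{\beta_k(z-a_k)}\Big)\,\phi_k\big(|z-a_k|^2+c_k\big),$$
where $\beta_k,\gamma_k,c_k$ are constants and $\beta_1\neq0$.

Let $\partial,\bar\partial$ be the Wirtinger derivatives, and put
$$D_k=(z-a_k)\partial-(\bar z-\bar a_k)\bar\partial.$$
Say that a function $h$, defined near $u_0$, has *$k$-weight* $\nu$ if $D_kh=\nu h$. The three summands of $g_k$ have $k$-weights $1,0,-1$. Since $[D_k,\bar\partial]=\bar\partial$ and $[D_k,\partial]=-\partial$, the operator $\bar\partial$ raises $k$-weights by one and $\partial$ lowers them by one. Moreover,
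$$D_l=D_k+(a_k-a_l)\partial+(\bar a_l-\bar a_k)\bar\partial.\tag{4}$$
Hence every $D_l$ preserves the class of finite sums of functions that have a $k$-weight.

There is a product $L$ of $N\ge0$ factors of the form $D_l-\nu$, with $l\ge2$, such that $L\bar\partial g_k=0$ for all $k\ge2$. Indeed, suppose that $L'$ annihilates $\bar\partial g_2,\dots,\bar\partial g_{l-1}$. Then $L'\bar\partial g_l$ is a finite sum of functions that have an $l$-weight, so further factors $D_l-\nu$ annihilate it.

By hypothesis, $\bar\partial\sum_kg_k$ is flat at $u_0$. Therefore $L\bar\partial g_1$ is flat at $u_0$. Each of its components of fixed $1$-weight is obtained from it by applying a polynomial in $D_1$, and so is flat as well. By (4), the component of highest weight, $N+2$, is
$$c\,\beta_1(z-a_1)^{N+2}\,\phi_1^{(N+1)}\big(|z-a_1|^2+c_1\big),$$
where $c\ne0$ is a product of numbers $\bar a_l-\bar a_1$. At $u_0$ we have $z\ne a_1$, so $|z-a_1|^2$ has nonzero differential there. It follows that $\phi_1^{(N+1)}$ is flat at $\sigma_1$. ∎

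### 4.2 Polynomial Gains

For polynomial gains, which include the standard law, relations of the form (3) do exist, and brackets are needed. Let $\mathfrak W$ be the Lie algebra of polynomial vector fields on $\mathbb R^d$. Generating $\mathfrak W$ and then interpolating is a known approach to controlling ensembles of points (Cuchiero et al., 2020). In this subsection, $x_1,\dots,x_d$ are orthonormal coordinates on $\mathbb R^d$, with coordinate fields $\partial_1,\dots,\partial_d$.

**Lemma 6 (One Polynomial Gain).** *Let $F(x)=\phi(\|x\|^2)x$, where $\phi$ is a polynomial of degree $r\ge1$. Then the fields $\partial^\alpha F$, $|\alpha|\ge1$, generate $\mathfrak W$.*

*Proof.* Let $\mathfrak g$ be the Lie algebra that they generate. It does not depend on the choice of orthonormal coordinates. The identity
$$\Delta(\|x\|^{2\ell}x)=2\ell(2\ell+d)\|x\|^{2\ell-2}x\tag{5}$$
gives $\Delta^{r-1}F=(c\|x\|^2+c')x$ with $c\ne0$.

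The third derivatives of this field span the constant fields. Its second derivative along a unit vector $e$ is $2c(I+2ee^\top)x$. These fields span the symmetric linear fields, whose brackets span the skew-symmetric ones. Thus $\mathfrak g$ contains all affine fields. Taking one derivative shows that it also contains
$$Q=\|x\|^2\partial_1+2x_1\sum_a x_a\partial_a.$$

For $a>1$ we have $[x_a\partial_a,Q]=2x_a^2\partial_1$. Permuting coordinates gives $x_a^2\partial_b\in\mathfrak g$ for all $a\ne b$. Also,
$$Q-\sum_{a>1}\big(x_a^2\partial_1+[x_a\partial_1,x_1^2\partial_a]\big)=(d+2)x_1^2\partial_1.$$
Hence $x_1^2\partial_b\in\mathfrak g$ for every $b$, in every orthonormal coordinate system. The $\ell$-th powers of linear forms span the forms of degree $\ell$, so $\mathfrak g$ contains all quadratic fields.

Suppose that $\mathfrak g$ contains all fields of degree at most $\ell$, where $\ell\ge2$. Then it contains
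$$[x_1^2\partial_1,x_1^\ell\partial_b]=\ell x_1^{\ell+1}\partial_b\quad(b\ne1),\qquad
\big[x_1^\ell\partial_2,\;x_1x_2\partial_1+\tfrac\ell2x_2^2\partial_2\big]=x_1^{\ell+1}\partial_1.$$
The same spanning argument gives all fields of degree $\ell+1$. ∎

**Lemma 7 (Several Polynomial Gains).** *Let $F_k(x)=\phi_k(\|x\|^2)x$, where $\phi_1,\dots,\phi_m$ are pairwise distinct nonconstant polynomials. Then the tuples $(\partial^\alpha F_1,\dots,\partial^\alpha F_m)$, $|\alpha|\ge1$, generate $\mathfrak W^m$.*

*Proof.* We use the classical fact that $\mathfrak W$ is simple. To see it, note that a nonzero ideal contains a nonzero constant field, by differentiation. It then contains all constant fields, by brackets with linear fields. It therefore contains every partial derivative of every field, and so equals $\mathfrak W$.

We now apply Goursat's argument, by induction on $m$. The case $m=1$ is Lemma 6. In general, the generated algebra $\mathfrak h$ projects onto $\mathfrak W^{m-1}$ and onto the last factor. Thus $\{X:(0,\dots,0,X)\in\mathfrak h\}$ is an ideal of $\mathfrak W$. If it equals $\mathfrak W$, we are done.

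Otherwise, $\mathfrak h$ is the graph of a surjective homomorphism $\mathfrak W^{m-1}\to\mathfrak W$. The images of the factors are ideals that commute with each other, so exactly one of them is nonzero. We obtain an index $k<m$ and an automorphism $\theta$ of $\mathfrak W$ with
$$\theta(\partial^\alpha F_k)=\partial^\alpha F_m\qquad(|\alpha|\ge1).\tag{6}$$
In particular, $F_k$ and $F_m$ have the same degree $2r+1$.

Derivatives of order $2r$ and $2r+1$ involve only the leading terms. By (5), their span contains the Euler field $E=\sum_a x_a\partial_a$ and the constant fields. So $\theta$ multiplies $E$ and every constant field by the ratio $c\ne0$ of the leading coefficients. Applying $\theta$ to $[\partial_1,E]=\partial_1$ gives $c=1$.

Suppose that $\theta$ fixes all fields of degree less than $\ell$, where $\ell\ge1$, and let $X$ be homogeneous of degree $\ell$. Then $Y=\theta X-X$ commutes with all constant fields. Hence $Y$ is constant and $[E,Y]=-Y$. On the other hand, $[E,X]=(\ell-1)X$ gives $[E,Y]=(\ell-1)Y$. Thus $Y=0$.

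It follows that $\theta$ is the identity. Since $F_k(0)=F_m(0)=0$, equation (6) gives $F_k=F_m$, a contradiction. ∎

### 4.3 From One Star to the Whole Graph

The two cases combine into a statement about the neighbors of a single agent.

**Proposition 8 (Separation of Neighbors).** *Let $u_0,q_k,\phi_k,F_k,\sigma_k$ be as in Lemma 5, and suppose that each $\phi_k$ has a nonconstant Taylor series at $\sigma_k$. Then the vector fields*
$$X_\alpha(p_1,\dots,p_m)=\big((\partial^\alpha F_k)(u_0-p_k)\big)_{k=1}^m,\qquad|\alpha|\ge1,$$
*and their iterated brackets span $\mathbb R^{dm}$ at $(q_1,\dots,q_m)$.*

*Proof.* Let $\xi=(\xi_1,\dots,\xi_m)$ be orthogonal to all these values. Let $K$ be the set of indices whose Taylor series is a polynomial. Orthogonality to the $X_\alpha$ is the hypothesis of Lemma 5, so $\xi_k=0$ for $k\notin K$.

Block $k$ of $X_\alpha$ depends only on $p_k$, so brackets are computed block by block. Their values at the given point depend only on Taylor series. We may therefore keep only the blocks in $K$ and replace each gain by its Taylor polynomial.

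Translate so that $u_0=0$. Since each $F_k$ is odd, $X_\alpha$ equals $(\partial^\alpha F_k(p_k))_{k\in K}$ up to one overall sign. Group the indices that have equal polynomials. By Lemma 7, the generated algebra allows us to prescribe an arbitrary polynomial field on each group, independently of the other groups. The points $q_k$ are distinct, so interpolation gives arbitrary values in all blocks. Hence $\xi=0$. ∎

**Theorem 9 (Accessibility from Any Agent).** *Let $d\ge2$ and let $\mathcal G$ be connected. For every actuated agent $i$, system (1) satisfies the strong accessibility rank condition at every nondegenerate configuration.*

*Proof.* Fix a nondegenerate configuration $\hat p$. Let $\mathcal M$ be the module generated by $\mathcal L_0$ over the germs of smooth functions at $\hat p$. By the Leibniz rule, $\mathcal M$ is closed under brackets and under $[f,\cdot]$. It has the same values at $\hat p$ as $\mathcal L_0$.

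Call an agent *reached* if its $d$ coordinate fields lie in $\mathcal M$. Agent $i$ is reached. Suppose that $j$ is reached. Repeated brackets with its coordinate fields give $\partial_{p_j}^\alpha f\in\mathcal M$ for all $|\alpha|\ge1$. We may subtract the block at $j$, because $j$ is reached. The remaining field has block $(\partial^\alpha F_{kj})(p_j-p_k)$ at each $k\in\mathcal N_j$, and its other blocks vanish.

These fields have no component along $p_j$, so $p_j$ acts as a parameter in their brackets. By Proposition 8, there are $d|\mathcal N_j|$ elements of $\mathcal M$ that are supported on the blocks in $\mathcal N_j$ and are independent at $\hat p$. Their coefficient matrix has a smooth inverse near $\hat p$. Hence every neighbor of $j$ is reached. Since $\mathcal G$ is connected, every agent is reached. ∎

**Remark 10 (Role of the Hypotheses).** None of the hypotheses can be dropped. Connectivity is clearly necessary. For the others, consider a star with equal gains, actuated at its center. Two leaves that coincide initially coincide forever. If the gain is constant, the difference of two leaves is unaffected by the input. If $d=1$ and $F(z)=\sin z$, the cross-ratio of the points $e^{\iota p_k}$ of four leaves is conserved (Marvel et al., 2009).

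## 5. Dynamic Implications for Rigid Formations

Accessibility alone does not allow a system with drift to reach prescribed states. We now combine it with stability and Euclidean symmetry. Throughout this section, $p^*$ is collision-free and (1) is a formation law for $p^*$. An *$\varepsilon$-trajectory* is a trajectory with $\|w(t)\|\le\varepsilon$ and $\operatorname{dist}(p(t),\Sigma)<\varepsilon$ at all times.

### 5.1 Steering the Pose

The next fact goes back to Bonnard et al. (1982). We include a short proof.

**Lemma 11 (Semigroups of Rigid Motions).** *For $d\ge2$, a subsemigroup $S$ of $SE(d)$ with nonempty interior equals $SE(d)$.*

*Proof.* In a connected group, a semigroup that contains a neighborhood of the identity is the whole group.

The interior $S^\circ$ is an open semigroup, and so is its image $\mathcal Q$ in $SO(d)$. If $Q\in\mathcal Q$, compactness gives $Q^{-N}\in\mathcal Q$ for some $N\ge1$. Thus $I\in\mathcal Q$, and $\mathcal Q=SO(d)$.

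In particular, $S^\circ$ contains a translation $\tau_a$. Choose $Q\in SO(d)$ with $Qa=-a$, and choose $g,g'\in S^\circ$ with rotation parts $Q$ and $Q^{-1}$. Then $g\tau_a^Ng'=\tau_{c-Na}$, where $c$ does not depend on $N$. For large $N$ we have $\tau_{a-c/N}\in S^\circ$. Hence the identity, which equals $\tau_{a-c/N}^N\,g\tau_a^Ng'$, lies in $S^\circ$. ∎

**Theorem 12 (Pose Control from Any Agent).** *Let (1) be a formation law for a collision-free target $p^*$ in dimension $d\ge2$. Suppose that $(\mathcal G,p^*)$ is infinitesimally rigid, or that it is rigid and the gains are analytic. For every agent $i$ and every $\varepsilon>0$, there are $SE(d)$-invariant open sets $\mathcal D\subseteq\mathcal W\subseteq\mathbb R^{dn}$, with $\Sigma\subseteq\mathcal W\cap\overline{\mathcal D}$, such that:*

*(i) Every point of $\mathcal W$ can be steered exactly to every point of $\mathcal D$, in finite time, along an $\varepsilon$-trajectory.*

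*(ii) For every $p\in\mathcal W$ and $g\in SE(d)$, there is an $\varepsilon$-trajectory from $p$ that converges to $gp^*$ and whose input vanishes after a finite time.*

*Proof.* *Step 1 (A basin of attraction).* Normalize $V(p^*)=0$. On a sufficiently thin closed tube $\{\operatorname{dist}(p,\Sigma)\le\rho\}$, with $\rho<\varepsilon$, all configurations are nondegenerate, $V$ is positive off $\Sigma$, and
$$\|\nabla V\|\ge cV^\vartheta\qquad\text{for some }c>0\text{ and }\vartheta\in(0,1).\tag{7}$$
By invariance, it is enough to check these properties near $p^*$. In the infinitesimally rigid case, the Hessian of $V$ is positive definite on the normal space of $\Sigma$, and we can take $\vartheta=\frac12$. In the analytic case, positivity follows from rigidity and $\kappa_{jk}>0$, and (7) is the gradient inequality for analytic functions (Łojasiewicz, 1965).

Let $\mathcal W$ be the part of the tube where $V$ is smaller than its minimum on the boundary. This minimum is positive, because the boundary is compact modulo translations. Unforced trajectories remain in $\mathcal W$. Off $\Sigma$, inequality (7) gives $\frac{d}{dt}V^{1-\vartheta}\le-c(1-\vartheta)\|\dot p\|$ along them. They therefore have finite length and converge to points of $\Sigma$.

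*Step 2 (Approximate steering).* Let $\mathcal A(p)$ be the set reachable from $p$ by $\varepsilon$-trajectories that stay in $\mathcal W$. For $p,q\in\mathcal W$, write $p\rightsquigarrow q$ if $q\in\overline{\mathcal A(p)}$. This relation is $SE(d)$-invariant. It is transitive by continuous dependence on initial conditions. Hence
$$S=\{g\in SE(d):p^*\rightsquigarrow gp^*\}$$
is a semigroup.

By Theorem 9 and Lemma 1, the set $\mathcal A(p^*)$ has interior points arbitrarily near $p^*$. Let $q_0$ be one of them, and let $g_0p^*$ be the limit of the unforced trajectory from $q_0$. For $g$ near the identity, $gq_0$ lies in $\mathcal A(p^*)$ and flows to $gg_0p^*$. Thus $g_0$ is an interior point of $S$, and Lemma 11 gives $S=SE(d)$. Together with Step 1, this shows that $p\rightsquigarrow gp^*$ for all $p\in\mathcal W$ and all $g$.

*Step 3 (Exact steering).* Define
$$\mathcal D=\operatorname{int}\bigcup_{g\in SE(d)}g\,\mathcal A(p^*).\tag{8}$$
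This set is open and invariant, and its closure contains $\Sigma$. Let $p\in\mathcal W$ and $q\in\mathcal D$. By Step 2, the closure of $\mathcal A(p)$ contains $\mathcal D$. By Lemma 1, $q$ is reachable from every point of some nonempty open subset of $\mathcal D$. This subset meets $\mathcal A(p)$, which proves (i).

For (ii), steer to $gg_0^{-1}q_0\in\mathcal D$ and switch the input off. ∎

### 5.2 Shape Recovery in Finite Time

On $\mathcal D$, one agent controls all $dn$ coordinates exactly. It remains to decide whether the target lies in $\mathcal D$ or only on its boundary. This depends on how the input drives the hidden deformations at second order.

Write $x=(u,y)$, where $u=x_i$ and $y$ collects the other blocks. The rows of (2) for the unactuated agents read $\dot y=A_0y+B_0u$, with $A_0$ symmetric. For a hidden deformation $v$ with eigenvalue $-\lambda$, let $H_v$ be the Hessian of $\langle v,f\rangle$ at $p^*$. Define
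$$G(s)=\begin{pmatrix}I_d\\(sI-A_0)^{-1}B_0\end{pmatrix},\qquad
\Pi_v(\omega)=G(s)^{\mathsf H}H_vG(s)\quad\text{at }s=-\tfrac\lambda2+\iota\omega.$$
The matrix $\Pi_v$ is Hermitian, of size $d\times d$, and rational in $\omega$. It is defined at every real $\omega\ne0$ and at $\infty$, and $\Pi_v(-\omega)=\overline{\Pi_v(\omega)}$.

**Definition 13 (Two-Way and One-Way Modes).** A hidden deformation $v$ is *two-way* if $\eta^{\mathsf H}\Pi_v(\omega)\eta$ takes both signs as $\eta\in\mathbb C^d$ and $\omega\in(0,\infty)$ vary. It is *one-way* if $-\lambda/2$ is not an eigenvalue of $A_0$ and $\Pi_v(\omega)$ is definite for every $\omega\in[0,\infty]$.

Quadratic terms are known both to restore and to obstruct controllability (Coron, 2007; Beauchard and Marbach, 2018). The matrix $\Pi_v$ is an exponentially weighted analogue of the one used in periodic optimal control by Bittanti et al. (1973).

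**Theorem 14 (Finite-Time Shape Recovery).** *Let (1) be a formation law for a collision-free, infinitesimally rigid target in dimension $d\ge2$.*

*(i) If every hidden deformation is two-way, then $\Sigma\subseteq\mathcal D$ for every $\varepsilon>0$. Thus every configuration in $\mathcal W$ can be steered exactly to every pose, in finite time, along an $\varepsilon$-trajectory.*

*(ii) If some hidden deformation is one-way, then there is an $\varepsilon>0$ with the following property. Whatever the input, a trajectory that starts on $\Sigma$, leaves it, and stays at distance less than $\varepsilon$ from $\Sigma$ never returns to $\Sigma$.*

*Proof of (i).* Call a smooth, compactly supported solution $(x,w)$ of (2) a *pulse*. For a hidden deformation $v$, put
$$J_v(x)=\int e^{\lambda t}\,x(t)^\top H_v\,x(t)\,dt.$$

We first construct a pulse with $J_v<0$. Let $\chi(s)=\det(sI-A_0)$, so that $N(s)=\chi(s)G(s)$ is a real polynomial matrix. For every smooth compactly supported $\psi$, the function $x=N(d/dt)\psi$ satisfies $\dot y=A_0y+B_0u$. Block row $i$ of (2) then defines $w$.

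Choose $\eta$ and $\omega\in(0,\infty)$ with $\eta^{\mathsf H}\Pi_v(\omega)\eta<0$, and set $s=-\lambda/2+\iota\omega$. Take $\psi(t)=e^{st}b(t/\tau)\eta$, where $b$ is a nonzero real bump function. On its support, $x(t)=e^{st}\big(b(t/\tau)N(s)\eta+O(1/\tau)\big)$. Therefore
$$\int e^{\lambda t}x^{\mathsf H}H_vx\,dt=\tau\,\|b\|_{L^2}^2\,|\chi(s)|^2\,\eta^{\mathsf H}\Pi_v(\omega)\eta+O(1).$$
Since $s$ is not real, $\chi(s)\ne0$, and the integral is negative for large $\tau$. It equals $J_v(\operatorname{Re}x)+J_v(\operatorname{Im}x)$, so one of these two real pulses has $J_v<0$.

Next, let $\operatorname{End}(w)$ be the state of (1) at time $0$ when $p(-T)=p^*$. Put
$$\Phi(w,\zeta)=\exp(\zeta)\operatorname{End}(w),\qquad\zeta\in\mathfrak{se}(d).$$
The image of $D\Phi(0)$ is $\mathcal C+\ker A$. Its orthogonal complement $\mathcal H$ is the span of the hidden deformations. Let $r=\dim\mathcal H$.

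Write a unit vector $\xi\in\mathcal H$ as $\xi=\sum_\lambda v_\lambda$, a sum of hidden deformations with distinct eigenvalues $-\lambda$. If a pulse is supported in $(-T,0)$, then $(w,0)\in\ker D\Phi(0)$. The second variation $x^{(2)}$ of (1) solves $\dot x^{(2)}=Ax^{(2)}+D^2f(p^*)(x,x)$, so
$$\big\langle\xi,D^2\Phi(0)\big((w,0),(w,0)\big)\big\rangle=\sum_\lambda J_{v_\lambda}(x).\tag{9}$$

Take a pulse with $J_{v_\lambda}<0$ for the smallest $\lambda$ that occurs in $\xi$. Shifting it into the past by $t_0$ multiplies each term of (9) by the corresponding factor $e^{-\lambda t_0}$. Hence (9) is negative for all large $t_0$. Choose $r$ such shifts with disjoint supports. They span an $r$-dimensional space on which (9) is negative definite, and the same space works for all nearby $\xi$.

By compactness of the unit sphere of $\mathcal H$, one value of $T$ and finitely many pulses suffice for every $\xi$. Restrict $w$ to the span of their inputs and of finitely many further inputs whose linear responses span $\mathcal C$. Lemma 2, or the submersion theorem if $r=0$, shows that arbitrarily small pairs $(w,\zeta)$ cover a neighborhood of $p^*$. By (8), $p^*\in\mathcal D$. Invariance gives $\Sigma\subseteq\mathcal D$, and Theorem 12(i) applies.

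*Proof of (ii).* Replacing $v$ by $-v$ if necessary, assume that $\Pi_v$ is positive definite. Apply Lemma 3 with $A_1=A_0+\frac\lambda2I$, $B_1=B_0$ and $H=H_v$, and put
$$h(p)=\langle v,x\rangle+\tfrac12y^\top Py.$$
This function does not depend on $p_i$, so its derivative along (1) does not involve $w$. Explicitly,
$$\dot h+\lambda h=\tfrac12x^\top H_vx+y^\top P(A_1y+B_0u)+O(\|x\|^3).\tag{10}$$
Hence there are $c,\delta>0$ such that, on the closed ball $\mathbb B$ of radius $\delta$ about $p^*$,
$$\dot h+\lambda h\ge c\|p-p^*\|^2.\tag{11}$$
On $\Sigma\cap\mathbb B$ we have $f=0$, and so $h\ge c\|p-p^*\|^2/\lambda$ there.

A trajectory may travel far along $\Sigma$, so we need an invariant version of $h$. For $\operatorname{dist}(p,\Sigma)<\varepsilon<\delta$, define
$$\hat h(p)=\min\{h(gp):g\in SE(d),\ gp\in\mathbb B\}.$$
Take $\varepsilon$ so small that $h>c\delta^2/(2\lambda)$ at the points of $\partial\mathbb B$ within $\varepsilon$ of $\Sigma$, and $h<c\delta^2/(2\lambda)$ within $\varepsilon$ of $p^*$. The minimum is then attained only in the interior of $\mathbb B$. Consequently $\hat h$ is continuous. It vanishes on $\Sigma$.

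Along a trajectory with $\operatorname{dist}(p(t),\Sigma)<\varepsilon$, consider
$$\beta(t)=e^{\lambda t}\hat h(p(t))-c\int_0^te^{\lambda\tau}\operatorname{dist}(p(\tau),\Sigma)^2\,d\tau.$$
Fix $t>0$ and a minimizer $g$ for $p(t)$. For $t'<t$ close to $t$, the trajectory $gp(\cdot)$ stays in $\mathbb B$ on $[t',t]$, and $\hat h(p(t'))\le h(gp(t'))$. Integrating (11) along $gp(\cdot)$ gives $\beta(t')\le\beta(t)$. A continuous function with this property at every $t$ is nondecreasing.

If $p(0)$ and $p(T)$ both lie on $\Sigma$, then $\beta(T)\ge\beta(0)=0$ forces the integral to vanish. The trajectory therefore never left $\Sigma$. ∎

Theorem 14 is silent only when there is no one-way mode but some $\Pi_v$ keeps one sign, while being singular at some $\omega\in[0,\infty]$ or having $-\lambda/2$ in the spectrum of $A_0$.

For the minimally connected actuators of Goldgraber Casspi and Zelazo (2025), the inclusion of the hidden modes in $\mathcal T_i$ gives a simple condition for case (i).

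**Corollary 15 (Minimally Connected Actuators).** *In the setting of Theorem 14, suppose that agent $i$ has exactly $d$ neighbors and that the vectors $z_j=p_j^*-p_i^*$, $j\in\mathcal N_i$, are linearly independent. Then every hidden deformation that is nonzero at some neighbor of $i$ is two-way. In particular, Theorem 14(i) applies if no hidden deformation vanishes on all of $\mathcal N_i$.*

*Proof.* Write $\kappa_j=\kappa_{ij}$. As in their argument, block $i$ of $Av=-\lambda v$ reads $\sum_j\kappa_j\langle z_j,v_j\rangle z_j=0$, so $v\in\mathcal T_i$. The terms of $\langle v,f\rangle$ that involve $p_i$ therefore have quadratic part
$$-\sum_{j\in\mathcal N_i}\kappa_j\langle z_j,x_j-u\rangle\langle v_j,x_j-u\rangle.$$
For $j\in\mathcal N_i$, block $j$ of $G(s)$ is $s^{-1}\kappa_jz_jz_j^\top+O(|s|^{-2})$. Hence, as $\omega\to\infty$,
$$\Pi_v(\omega)=-(M+M^\top)+\frac{C-C^\top}{\iota\omega}+O(\omega^{-2}),$$
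where $M=\sum_j\kappa_jv_jz_j^\top$ and $C=\sum_j\kappa_j^2\|z_j\|^2v_jz_j^\top$.

Both displayed terms are Hermitian. Both are traceless, the first because $v\in\mathcal T_i$. Unless both vanish, $\Pi_v(\omega)$ is therefore indefinite for large $\omega$.

Suppose that both vanish. Let $Z$ be the invertible matrix with columns $z_j$, and write the matrix with columns $\kappa_jv_j$ as $ZY$. With $\Lambda=\operatorname{diag}(\kappa_j\|z_j\|^2)$, we have $M=ZYZ^\top$ and $C=ZY\Lambda Z^\top$. Thus $Y$ is skew-symmetric and $Y\Lambda$ is symmetric, which gives $Y\Lambda+\Lambda Y=0$. Since $\Lambda$ is positive and diagonal, $Y=0$. So $v$ vanishes on $\mathcal N_i$. ∎

### 5.3 Case Study: A Breathing Mode with Two Actuator Placements

We use the standard law. Place $m\ge3$ rim agents at the vertices of a regular polygon on the unit circle in $\mathbb R^2$, and link consecutive ones. The side length is $\ell=2\sin(\pi/m)$. The actuated agent $i$ is one additional agent. The *breathing mode* $v$ has $v_j=p_j^*$ on the rim and $v_i=0$.

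First, take $m=3$, put $p_i^*=-2p_3^*$, and link $i$ to agents 1 and 2. The framework is a rhombus made of two equilateral triangles. The two edges at $i$ are tangent to the circle, so $v$ is a hidden deformation in $\mathcal T_i$, with $\lambda=9$. A hidden deformation that vanished at agents 1 and 2 would be supported at agent 3 and orthogonal to the translations, which is impossible. By Corollary 15, agent $i$ can steer the rhombus exactly to any pose from any nearby configuration.

Next, put $i$ at the center and link it to every rim agent. This *regular wheel* is infinitesimally rigid, since it contains a spanning fan of nondegenerate triangles. By symmetry, $v$ is an eigenvector of $A$, with $\lambda=\|Rv\|^2/\|v\|^2=1+\ell^4$. It stretches every spoke, so it is a hidden deformation outside $\mathcal T_i$. Here the obstruction is global.

**Proposition 16 (Irreversibility of the Wheel).** *Let a regular wheel with the standard law start on $\Sigma$ and be actuated at its hub. Let $\varrho$ be the mean squared distance of the rim agents from their centroid. If the input is not zero almost everywhere on $[0,T]$, then $\varrho(T)<1$. In particular, $p(T)\notin\Sigma$.*

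*Proof.* Let $b_1,\dots,b_m$ and $b_0$ be the positions of the rim agents and of the hub, relative to the rim centroid. Put
$$h=1-\varrho,\quad a_j=\langle b_j,b_0\rangle,\quad\delta_j=\|b_j\|^2-\varrho,\quad e_j=\|p_{j+1}-p_j\|^2-\ell^2,$$
with rim indices taken cyclically. Then $\sum_j a_j=\sum_j\delta_j=0$, and (1) gives
$$m\dot h=\sum_j\big(\|b_j-b_0\|^2-1\big)\langle b_j-b_0,b_j\rangle+\sum_je_j(e_j+\ell^2).$$

The first sum equals
$$m\varrho(\varrho-1)+m\varrho\|b_0\|^2+\sum_j\big(\delta_j-\tfrac32a_j\big)^2-\tfrac14\sum_ja_j^2,$$
and $\sum_ja_j^2\le m\varrho\|b_0\|^2$. For the second sum, the smallest nonzero Laplacian eigenvalue of the $m$-cycle is $\ell^2$. Hence $\sum_j\|p_{j+1}-p_j\|^2\ge\ell^2m\varrho$, that is, $\sum_je_j\ge-m\ell^2h$. Combining these estimates gives
$$\dot h+\lambda h\ \ge\ \Gamma:=h^2+\tfrac34\varrho\|b_0\|^2+\frac1m\sum_j\Big(\big(\delta_j-\tfrac32a_j\big)^2+e_j^2\Big).\tag{12}$$

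Since $h(0)=0$, we obtain $h(T)>0$ unless $\Gamma$ vanishes on $[0,T]$. In that case, all edge lengths are correct and the hub is at the rim centroid throughout. Then the rim is at rest, so the hub is at rest, and $w=0$ almost everywhere. ∎

The wheel also shows that the hypothesis of Theorem 14(ii) can be met. Its function $h$ has the form used in (10), with the mode $v'=-\frac2mv$. The quadratic part $\Gamma_2$ of $\Gamma$ is nonnegative and vanishes only on $\ker R$. Compare the quadratic parts in (12) as Hermitian forms at $x=G(s)\eta$. The term containing $P$ drops out, leaving
$$\tfrac12\eta^{\mathsf H}\Pi_{v'}(\omega)\eta\ge\Gamma_2(x).$$
If $Rx=0$, then $sy=A_0y+B_0\eta=0$, so $y=0$ and hence $\eta=0$. The same conclusion holds at $\omega=\infty$, where $y=0$. Thus $\Pi_{v'}$ is positive definite wherever it is defined. For $m=3$, the distinct eigenvalues of $-A_0$ are $0$, $10$ and $(11\pm\sqrt{85})/4$. None equals $\lambda/2=5$, so the mode is one-way.

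The breathing mode of an equilateral triangle is therefore two-way for one placement of the actuator and one-way for the other. The linear model reports it as hidden in both.

## 6. Conclusion

For single integrators in dimension at least two, a connected distance-based network is strongly accessible from any one agent at every nondegenerate configuration. Under a formation law, that agent can bring a collision-free infinitesimally rigid formation asymptotically to any pose with arbitrarily small inputs. The same holds for rigid formations when the gains are analytic. The regular wheel shows that asymptotic arrival cannot in general be improved to arrival in finite time. For infinitesimally rigid targets, the matrices $\Pi_v$ decide when it can be, apart from the semidefinite and resonant cases, which remain open. The steering results establish the existence of open-loop inputs. Bounds on the maneuver time and feedback implementations are left for future work.
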